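# Sharp Complexity of the Hybrid FR-WYL Conjugate Gradient Method on Functions with Bounded Gradient Turning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan proved global convergence, without a rate, of the conjugate gradient method with $\beta_k=\lambda_1\beta_k^{\rm WYL}+\lambda_2\beta_k^{\rm FR}$ under a strong Wolfe-Powell line search when $2\lambda_1+\lambda_2\le1$. We bound its iteration count for all $\lambda_1\ge0$ and $0\le\lambda_2<1$, assuming weak Wolfe-Powell steps and sufficient descent. Suppose that the gradient is $L$-Lipschitz, that its direction turns through a total angle of at most $K$ along any segment, and that the initial objective gap is $\Delta$. Then an $\varepsilon$-stationary point is reached in $O((1+K)^3e^{\omega K/2}L\Delta\varepsilon^{-2})$ iterations, where $\omega=\omega(\lambda_1,\lambda_2)$ is explicit. When $2\lambda_1+\lambda_2>1$, this bound is attained up to a power of $K$. No bound of the form $C(K)L\Delta\varepsilon^{-2}$ holds for $\lambda_2\ge1$, which includes the FR method, or for the PRP+ method.

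## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. With $f_k=f(x_k)$ and $g_k=g(x_k)$, a nonlinear conjugate gradient method starts from $d_0=-g_0$ and iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.2}$$

Let $\theta_k\in[0,\pi]$ be the angle between $g_k$ and $g_{k+1}$. The formulas of Fletcher and Reeves (FR) [1] and of Wei, Yao and Liu (WYL) [2], and the nonnegative Polak-Ribière-Polyak formula (PRP+) [3], can be written as

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{\rm WYL}=(1-\cos\theta_k)\beta_k^{\rm FR},\quad \beta_k^{\rm PRP+}=\Big(1-\frac{\|g_k\|}{\|g_{k+1}\|}\cos\theta_k\Big)_+\beta_k^{\rm FR}.$$

For $\lambda_1,\lambda_2\ge0$, Yuan [4] introduced the hybrid

$$\beta_k^H=\lambda_1\beta_k^{\rm WYL}+\lambda_2\beta_k^{\rm FR}=\tau(\theta_k)\beta_k^{\rm FR},\qquad \tau(\theta)=\lambda_2+\lambda_1(1-\cos\theta).\tag{1.3}$$

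We write $b=2\lambda_1+\lambda_2$ for the maximum of $\tau$.

Such methods are usually analysed with the strong or weak Wolfe-Powell (SWP or WWP) line search and the sufficient descent condition

$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k,\qquad 0<c\le1.\tag{1.4}$$

Under the SWP search with parameter $\sigma$, Al-Baali [5] obtained (1.4) for FR when $\sigma<1/2$, and Huang et al. [6] obtained it for WYL when $\sigma<1/4$. Yuan proved (1.4) for the hybrid when $b\sigma<1/2$. His main theorem [4, Theorem 3.4] states that if also $b\le1$, then

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.5}$$

His WWP theorem assumes that $\|d_k\|$ is bounded. The restriction $b\le1$ excludes WYL, and also the choice $\lambda_1=\lambda_2=1/2$ tested in [4].

Gilbert and Nocedal [3] proved (1.5) for nonnegative formulas with their Property (∗), assuming WWP steps, (1.4) and a bounded level set. Dai et al. [7] weakened (1.4) to descent for SWP steps, and showed that the bounded level set cannot simply be omitted. Dai [8] extended Property (∗) to a wider class of formulas. These theorems give no iteration bounds. Bounds of order $\varepsilon^{-2}$ for nonconvex functions are available for methods whose directions are controlled by restarts or safeguards [9–11]. Das Gupta et al. [12] obtained rates for the unmodified FR and PRP methods with exact searches on strongly convex functions. We know of no published nonconvex complexity bound for the unmodified WYL or hybrid method with Wolfe-Powell steps.

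We show that the complexity of the hybrid is governed by two numbers. The first is a bound $K$ on the total angle through which $g$ turns along a segment (Definition 3.2). The second, defined for $\lambda_2<1$, is

$$\omega=\min\{w\ge0:\ \tau(\theta)\le e^{w\theta}\ \text{ for }0\le\theta\le\pi\}.\tag{1.6}$$

Here $\omega=0$ exactly when Yuan's condition $b\le1$ holds. For WYL, $\omega\approx0.24$, and for $\lambda_1=\lambda_2=1/2$, $\omega\approx0.14$. Let $g$ be $L$-Lipschitz and let $\Delta=f_0-\inf f<\infty$. Our results are the following.

1. For $\lambda_2<1$, WWP steps and (1.4) give $\|g_k\|\le\varepsilon$ within $O((1+K)^3e^{\omega K/2}L\Delta\varepsilon^{-2})$ iterations (Theorem 3.6). Neither the level set nor the directions need be bounded.
2. For $\lambda_2<1<b$ and large $K$, some SWP runs need $\Omega(K^{-2}e^{\omega K/2}L\Delta\varepsilon^{-2})$ iterations (Theorem 4.4). So both the order $\varepsilon^{-2}$ and the exponent $\omega/2$ are exact.
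3. No bound $C(K)L\Delta\varepsilon^{-2}$ holds for $\lambda_2\ge1$ or for PRP+ (Theorem 4.5). In this worst-case sense, the hybrid with $\lambda_2<1$ is better than both FR and PRP+.

We borrow from [3] the observation that long search directions change their orientation slowly. The further step is to show that a stretch of iterations with little decrease splits into at most two nearly straight pieces. This produces the factor $1/2$ in the exponent.

Section 2 fixes the algorithm, Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 concludes.

## 2. Algorithm

Fix $0<\delta<1/2$ and $\delta<\sigma<1$. A step $\alpha_k>0$ is a WWP step if

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2.1}$$

It is an SWP step if in addition $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

**Algorithm 2.1.**

*Step 1.* Given $x_0$ and $\varepsilon\ge0$, put $d_0=-g_0$ and $k=0$.

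*Step 2.* Terminate if $\|g_k\|\le\varepsilon$.

*Step 3.* Find a WWP step $\alpha_k$ and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4.* Select $\beta_k\in[0,\beta_k^H]$ and put $d_{k+1}=-g_{k+1}+\beta_kd_k$.

*Step 5.* Increase $k$ by one and return to Step 2.

Yuan's method is the choice $\beta_k=\beta_k^H$. Allowing smaller values does not affect the upper bound. It also lets one enforce (1.4) for any $\sigma<1$, by taking $\beta_k=0$ whenever (1.4) would fail.

## 3. The Properties and the Global Complexity

We keep the standing assumption of [4], and suppose throughout that $g_k\ne0$.

**Assumption 3.1.** The gap $\Delta=f_0-\inf f$ is finite, and $g$ is $L$-Lipschitz on an open convex set $\Omega_0$ containing $\Omega=\{x:f(x)\le f_0\}$.

**Definition 3.2.** For $\varepsilon\ge0$, the *gradient turning* of $f$ is

$$\mathcal K(\varepsilon)=\sup\sum_{i=1}^l\angle\big(g(z_{i-1}),g(z_i)\big).$$

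The supremum is over all finite sequences $z_0,\dots,z_l$ that lie in order on a segment with endpoints in $\Omega$ and satisfy $\|g(z_i)\|>\varepsilon$.

Clearly $\mathcal K(\varepsilon)\le\mathcal K(0)$. We use the triangle inequality for angles and the elementary bound

$$\angle(y,y')\le\pi\|y-y'\|/\|y\|.\tag{3.1}$$

**Lemma 3.3.** *Let Assumption 3.1 hold.*

*(i) If $\Omega$ is bounded and $\varepsilon>0$, then $\mathcal K(\varepsilon)\le\pi L\operatorname{diam}(\Omega)/\varepsilon$.*

*(ii) If every directional derivative $w^Tg$ changes sign at most $P$ times on every segment, then $\mathcal K(0)\le\pi P$.*

*(iii) If $f$ is a polynomial of degree $d\ge1$, then $\mathcal K(0)\le\pi(d-1)$. If $f$ ranges over a family definable in an o-minimal structure, for instance a semialgebraic family, then $\mathcal K(0)$ is uniformly bounded.*

*Proof.* Part (i) follows from (3.1).

For (ii) we use Crofton's averaging argument, as in [13]. If $w$ is uniform on the unit sphere, then $w^Ty$ and $w^Ty'$ have opposite signs with probability $\angle(y,y')/\pi$. So each sum in Definition 3.2 is $\pi$ times an expected number of sign changes.

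For a polynomial, $w^Tg$ has degree at most $d-1$ on each line. In the definable case, the sets $\{t\in[0,1]:w^Tg(x+t(y-x))>0\}$ form a definable family. The members of such a family have a uniformly bounded number of connected components [14, Chapter 3]. In both cases (ii) applies. □

### 3.1. The Properties with the Wolfe-Powell Line Searches

Put

$$s_k=x_{k+1}-x_k,\quad v_k=\frac{d_k}{\|g_k\|^2},\quad V_k=\|v_k\|,\quad u_k=\frac{v_k}{V_k},\quad r_k=-g_k^Tv_k,\quad \tau_k=\frac{\beta_k}{\beta_k^{\rm FR}}.$$

Then (1.4) says that $r_k\ge c$, and (1.2) becomes

$$v_{k+1}=\tau_kv_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad 0\le\tau_k\le\tau(\theta_k).\tag{3.2}$$

**Lemma 3.4** ([4, Theorem 3.2]). *With SWP steps and $b\sigma<1/2$, condition (1.4) holds with $c=(1-2b\sigma)/(1-b\sigma)$.*

*Proof.* We have $r_0=1$, and (3.2) gives $|r_{k+1}-1|\le b\sigma r_k$. By induction, $c\le r_k\le1/(1-b\sigma)$. □

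From now on only WWP steps and (1.4) are used. The second inequality of (2.1) gives $L\|s_k\|V_k\ge(1-\sigma)r_k$. The first then gives Zoutendijk's estimate [15] in the form

$$f_k-f_{k+1}\ge\frac{\delta r_k\|s_k\|}{V_k}\ge\frac{\delta(1-\sigma)r_k^2}{LV_k^2}.\tag{3.3}$$

For $\varepsilon>0$ let $W_k=\max\{1,\varepsilon V_k\}$. If $\|g_{k+1}\|\ge\varepsilon$, then

$$W_{k+1}\le\tau(\theta_k)W_k+1,\qquad \|u_{k+1}-u_k\|\le\frac2{W_{k+1}}.\tag{3.4}$$

The first inequality is immediate from (3.2). The second is the estimate of [3], and is trivial if $W_{k+1}=1$. Otherwise (3.2) gives $\|u_{k+1}-tu_k\|\le1/W_{k+1}$ for some $t\ge0$. Then $|1-t|\le1/W_{k+1}$ as well, and the inequality follows.

For $\lambda_2<1$ and $K\ge0$ define

$$\rho=1-\lambda_2,\quad m=\Big\lceil\frac{4\lambda_1(K+1)+2}{\rho}\Big\rceil,\quad A=\exp\frac{1+\omega(K+1)}2,\quad \kappa=\frac{\delta(1-\sigma)c^2}{4\pi m^2A}.\tag{3.5}$$

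The next lemma shows that any $m$ consecutive iterations either reduce $f$ substantially or contract $W$.

**Lemma 3.5.** *Let Assumption 3.1 and (1.4) hold, with $\lambda_2<1$ and $\varepsilon>0$. Suppose that $\mathcal K(\varepsilon/2)\le K<\infty$, or else that $f$ is convex, $\Omega_0=\mathbb R^n$ and $K=0$. If $\|g_i\|\ge\varepsilon$ for $k\le i\le k+m$ and*

$$f_k-f_{k+m}<\kappa\varepsilon^2/L,\tag{3.6}$$

*then $W_{k+m}\le e^{-\rho m/2}W_k$.*

*Proof.* For $k\le i<k+m$, (3.3) and (3.6) give $W_i=\varepsilon V_i\ge m$. By (3.4),

$$\frac{W_{i+1}}{W_i}\le\tau(\theta_i)+\frac1m\le e^{\omega\theta_i+1/m}.\tag{3.7}$$

It suffices to prove that

$$\sum_{i=k}^{k+m-1}\theta_i\le2(K+1).\tag{3.8}$$

Indeed, $\ln t\le t-1$ and $1-\cos\theta\le\theta$, so the first inequality of (3.7) then yields

$$\ln(W_{k+m}/W_k)\le2\lambda_1(K+1)-\rho m+1\le-\rho m/2.$$

Assume first that $\mathcal K(\varepsilon/2)\le K$.

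*(a) Straight intervals.* Call an interval of indices $[i_0,i_1]\subset[k,k+m]$ *straight* if there is a vector $u$ with

$$\|u_i-u\|\le2mA/W_i\qquad(i_0\le i<i_1).$$

We claim that every straight interval satisfies

$$\sum_{i=i_0}^{i_1-1}\theta_i\le K+1.\tag{3.9}$$

We may suppose $i_0<i_1$. For $i_0\le j\le i_1$ put

$$S_j=\sum_{i=i_0}^{j-1}\|s_i\|,\qquad z_j=x_{i_0}+\frac{S_j}{S_{i_1}}(x_{i_1}-x_{i_0}).$$

The points $z_j$ lie in order on a segment with endpoints in $\Omega$, hence in $\Omega_0$. Moreover,

$$x_j-z_j=\sum_{i=i_0}^{i_1-1}\Big(\mathbf 1_{i<j}-\frac{S_j}{S_{i_1}}\Big)\|s_i\|(u_i-u),$$

because the coefficients of $u$ sum to zero. By (3.3) and (3.6),

$$\|x_j-z_j\|\le\frac{2mA}{\varepsilon}\sum_{i=i_0}^{i_1-1}\frac{\|s_i\|}{V_i}\le\frac{2mA\kappa\varepsilon}{\delta cL}\le\frac{\varepsilon}{2\pi mL}.$$

Hence $\|g(z_j)\|>\varepsilon/2$, and $\angle(g_j,g(z_j))\le1/(2m)$ by (3.1). It follows that $\theta_j\le\angle(g(z_j),g(z_{j+1}))+1/m$. Summing over $j$ proves (3.9).

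*(b) Two straight intervals suffice.* Put $j_0=k$. For $t=1,2$, let $j_t$ be the first index $i\in(j_{t-1},k+m]$, if there is one, such that

$$W_i>A\min_{j_{t-1}\le l\le i}W_l.$$

Before this happens, $W_i\le AW_l$ for all $j_{t-1}\le l\le i$. Therefore (3.4) gives

$$\|u_i-u_{j_{t-1}}\|\le\sum_{l=j_{t-1}+1}^i\frac2{W_l}\le\frac{2mA}{W_i}.\tag{3.10}$$

If $j_1$ does not exist, then $[k,k+m]$ is straight. If $j_1$ exists and $j_2$ does not, then $[k,j_1]$ and $[j_1,k+m]$ are straight. In both cases (3.9) gives (3.8).

Suppose that both indices exist, and let $l_t$ minimize $W$ on $[j_{t-1},j_t]$. For $l_1\le i<l\le j_1$ we have $W_l\ge W_{l_1}\ge W_i/A$. Thus $\|u_i-u_{j_1}\|\le2mA/W_i$ for $l_1\le i<j_1$. By (3.10) the same bound holds for $j_1\le i<j_2$. So $[l_1,j_2]$ is straight, with $u=u_{j_1}$. Now (3.7) and (3.9) give

$$A^2<\frac{W_{j_1}}{W_{l_1}}\cdot\frac{W_{j_2}}{W_{l_2}}\le e^{\omega(K+1)+1}=A^2,$$

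which is impossible.

*(c) The convex case.* A convex function with $L$-Lipschitz gradient on $\mathbb R^n$ satisfies $\|g_{i+1}-g_i\|^2\le2L(f_{i+1}-f_i-g_i^Ts_i)$ [16, Theorem 2.1.5]. By (2.1), the right side is at most $2L(f_i-f_{i+1})/\delta$. Then (3.1), (3.6) and the Cauchy-Schwarz inequality give $\sum\theta_i\le\pi\sqrt{2m\kappa/\delta}<2$. This is (3.8). □

### 3.2. The Complexity Bound and the Global Convergence

Write $\gamma_k=\min_{i\le k}\|g_i\|$.

**Theorem 3.6.** *Let Assumption 3.1 hold, and let $\lambda_1\ge0$ and $0\le\lambda_2<1$. Suppose that Algorithm 2.1 satisfies (1.4), as it does automatically with SWP steps and $b\sigma<1/2$. There is a constant $C=C(\lambda_1,\lambda_2,\delta,\sigma,c)$ with the following properties.*

*(i) If $\mathcal K(\varepsilon/2)\le K<\infty$ and $\|g_k\|\ge\varepsilon>0$ for $0\le k<N$, then*

$$N\le C(1+K)^3e^{\omega K/2}\,\frac{L\Delta}{\varepsilon^2}.\tag{3.11}$$

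*(ii) If $\mathcal K(0)\le K<\infty$ and the run is infinite, then*

$$\sum_{k=0}^\infty\gamma_k^2\le C(1+K)^3e^{\omega K/2}L\Delta,\qquad\text{and hence}\qquad\gamma_k=o(k^{-1/2}).$$

*(iii) If $f$ is convex and $\Omega_0=\mathbb R^n$, both bounds hold with $K=0$, whatever the turning of $f$.*

*Proof.* Let $\varepsilon_0\ge\varepsilon_1\ge\dots>0$ satisfy $\varepsilon_t\le\gamma_{(t+1)m}$. Call the window $[tm,(t+1)m]$ *productive* if $f$ decreases across it by at least $\kappa\varepsilon_t^2/L$. Then

$$\sum_{t\ \rm productive}\varepsilon_t^2\le L\Delta/\kappa.\tag{3.12}$$

Consider the quantity $\max\{1,\varepsilon_tV_k\}$. It starts at $1$, is never less than $1$, and does not increase when $\varepsilon_t$ is replaced by $\varepsilon_{t+1}$. By (3.4), a productive window multiplies it by at most $(1+b)^m$. By Lemma 3.5, any other window multiplies it by at most $e^{-\rho m/2}$. If $T'$ of the first $T$ windows are productive, we obtain $T'\ln(1+b)\ge(T-T')\rho/2$. Equivalently,

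$$T'\ge\vartheta T,\qquad\vartheta=\frac{\rho}{\rho+2\ln(1+b)}.$$

This holds for every initial group of windows, and $\varepsilon_t^2$ is nonincreasing. Summation by parts and (3.12) therefore give

$$\sum_{t<T}\varepsilon_t^2\le\frac{L\Delta}{\vartheta\kappa}.\tag{3.13}$$

Also $\|g_0\|^2\le L\Delta/\kappa$, by (3.3) with $k=0$.

For (i), take $\varepsilon_t=\varepsilon$ and $T=\lfloor(N-1)/m\rfloor$. Then

$$N\varepsilon^2\le m\|g_0\|^2+mT\varepsilon^2\le\frac{2m}{\vartheta\kappa}L\Delta.$$

For (ii), take $\varepsilon_t=\gamma_{(t+1)m}$. Then

$$\sum_k\gamma_k^2\le m\|g_0\|^2+m\sum_t\varepsilon_t^2\le\frac{2m}{\vartheta\kappa}L\Delta.$$

Since $\gamma_k^2$ is nonincreasing and summable, $k\gamma_k^2\to0$. By (3.5), $2m/(\vartheta\kappa)\le C(1+K)^3e^{\omega K/2}$. Part (iii) follows in the same way from the convex case of Lemma 3.5. □

Together with Lemma 3.3, this gives the following bounds.

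**Corollary 3.7.** *Under the hypotheses of Theorem 3.6, a polynomial of degree $d$ requires $O(d^3e^{\pi\omega d/2}L\Delta\varepsilon^{-2})$ iterations, with a constant independent of the dimension and the coefficients. A definable function requires $O(L\Delta\varepsilon^{-2})$ iterations, uniformly over each definable family.*

The real exponential field is o-minimal [17]. The corollary therefore covers nonconvex losses such as $\sum_i\ln(1+(a_i^Tx-y_i)^2)$ and $\sum_i(1+e^{a_i^Tx})^{-1}$.

For comparison we record a qualitative statement that contains [4, Theorem 3.4]. Its case (a) uses a classical argument in the manner of [7, 18].

**Corollary 3.8.** *Let Assumption 3.1 and (1.4) hold for an infinite run of Algorithm 2.1. Then (1.5) holds if either (a) $b\le1$, or (b) $\lambda_2<1$ and $\mathcal K(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*Proof.* Suppose $\|g_k\|\ge\varepsilon>0$ for all $k$. In case (b) this contradicts (3.11).

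In case (a), squaring $v_k+g_k/\|g_k\|^2=\tau_{k-1}v_{k-1}$ gives $V_k^2\le V_{k-1}^2+2r_k/\varepsilon^2$. Hence $V_k-V_{k-1}\le2r_k/(\varepsilon^2V_k)$. By (3.3), $\sum(r_k/V_k)^2<\infty$, so the Cauchy-Schwarz inequality gives $V_k=O(\sqrt k)$. As $r_k\ge c$, the same series then diverges, a contradiction. □

## 4. Worst-Case Examples

In this section $\beta_k$ is exactly $\beta_k^H$ or, where stated, $\beta_k^{\rm PRP+}$. We call a run *admissible* if

$$\|g_k\|\ge1,\qquad g_{k+1}^Td_k=0,\qquad f_{k+1}\le f_k+\tfrac12g_k^Ts_k$$

throughout. Such a run has $r_k=1$, and its steps are SWP steps for every permitted $\delta$ and $\sigma$. The steps need not minimize $f$ along the search lines. Multiplying $f$ by $\varepsilon$ converts the threshold $1$ into any tolerance $\varepsilon$, without changing the iterates or $\mathcal K(0)$.

All the functions below satisfy Assumption 3.1 with $\Omega_0=\mathbb R^n$. We use the $C^2$ cutoff $\chi(x)=(1-9\|x\|^2)_+^3$. It vanishes for $\|x\|\ge1/3$ and satisfies $\chi(0)=1$ and $\nabla\chi(0)=0$.

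### 4.1. Failure with Infinite Turning

**Lemma 4.1.** *Let $b>1$. There are unit vectors $g_k\in\mathbb R^2$ for which the hybrid directions satisfy $g_{k+1}^Td_k=0$ and $\sum1/V_k<\infty$. The vectors $u_k$ are pairwise distinct and lie in an angle smaller than $\pi/2$.*

*Proof.* Obtain $g_{k+1}$ by rotating $u_k$ through $(-1)^k\pi/2$. By (3.2), $u_{k+1}$ is obtained by rotating $u_k$ through $a_{k+1}=\arcsin(1/V_{k+1})$, and these rotations alternate in sense. With $a_0=\pi/2$ we have $\cos\theta_k=-\cos a_k$. Hence

$$\cot a_{k+1}=\tau(\theta_k)V_k=\frac{\lambda_1+\lambda_2}{\sin a_k}+\lambda_1\cot a_k\ge b\cot a_k,\qquad\cot a_1=\lambda_1+\lambda_2>0.$$

Thus $a_1<\pi/2$, and $a_k$ decreases strictly and at a geometric rate. The partial sums of the alternating series $\sum_{k\ge1}(-1)^{k+1}a_k$ are distinct and lie in $[0,a_1]$. □

The next example shows that some hypothesis beyond Assumption 3.1 is necessary as soon as $b>1$. Dai et al. [7] gave an example of this kind for Polak-Ribière-type methods.

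**Proposition 4.2.** *If $b>1$, the hybrid method has an infinite admissible run on a bounded $C^2$ function on $\mathbb R^2$ with bounded Hessian.*

*Proof.* Take steps of length one in Lemma 4.1. The points $x_k$ are then at mutual distance at least one. Put $\nu_k=\sum_{i\ge k}1/V_i$ and

$$f(x)=\sum_k\chi(x-x_k)\big(\nu_k+g_k^T(x-x_k)\big).$$

The supports are disjoint, $\nabla f(x_k)=g_k$, and $f_k-f_{k+1}=1/V_k=-g_k^Ts_k$. □

### 4.2. The Matching Lower Bound

We repeat one short pattern of gradients at widely separated places. Within the pattern, $V_k$ first falls, which lets the direction turn. It then rises, which lets the next long step use very little decrease of $f$. The turns ensure that no line meets three copies of the pattern.

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.

**Lemma 4.3.** *Let $\beta_k=\varphi(g_k,g_{k+1})\beta_k^{\rm FR}$ be either $\beta_k^H$ with $b>1$ or $\beta_k^{\rm PRP+}$. Let $F\in C^2(\mathbb R^3)$ vanish outside a compact convex set $B$ of diameter at most $R$. Suppose that $\|\nabla^2F\|\le L_F$ and that each directional derivative of $F$ changes sign at most $P$ times on each line.*

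*Let $0=t_1<\dots<t_M$, and suppose that the vectors $n_i=\nabla F(t_ie_1)$ satisfy*

$$F(t_ie_1)=0,\qquad n_i^Te_1=0,\qquad\|n_i\|\ge1,\qquad\|n_M\|=1.$$

*With $n_0=n_M$, put*

$$\mu_i=\prod_{l=1}^i\varphi(n_{l-1},n_l),\qquad\zeta=-\sum_{i=1}^M\frac{n_i}{\mu_i\|n_i\|^2},$$

*and assume $\mu_M\ge3$ and $\zeta\ne0$. Then for arbitrarily large $N$ there is an admissible run of $N$ steps on a bounded $C^2$ function on $\mathbb R^3$ with*

$$L\le L_F+C_0,\qquad\mathcal K(0)\le2\pi P+C_0,\qquad\Delta\le\frac{66RN}{M\|\zeta\|},$$

*where $C_0$ is an absolute constant.*

*Proof.* *(a) The directions.* Follow Lemma 4.1 up to a large index $k_0$. This is also valid for PRP+, which agrees with WYL on unit gradients. Embed the plane in $\mathbb R^3$ so that $u_{k_0-1}=e_1$ and $g_{k_0}=n_M$.

Put $k_j=k_0+jM$. For $k=k_j+i$ with $1\le i\le M$, let $g_k$ be the projection of $n_i$ onto $d_{k-1}^\perp$, rescaled to length $\|n_i\|$. Below, $o(1)$ refers to $k_0\to\infty$ with $F$ fixed, and is uniform in $j$. We claim that

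$$\sum_{k\ge k_0}\frac1{V_k}=o(1),\quad u_{k_j+i}=e_1+o(1),\quad g_{k_j+i}=n_i+o(1),\quad\frac{V_{k_j+i}}{V_{k_j}}=\mu_i+o(1).\tag{4.1}$$

Fix a small $\xi>0$, and suppose that $\sum_{l=k_0}^k1/V_l\le\xi$. By (3.4) with $\varepsilon=1$, whose second inequality needs only $\beta_l\ge0$, we have $\|u_l-e_1\|\le2\xi$ for $k_0\le l\le k$. So $g_{l+1}$ is well defined and within $O(\xi)$ of its target $n_i$. The ratio

$$V_{l+1}/V_l=\big(\varphi(g_l,g_{l+1})^2+\|g_{l+1}\|^{-2}V_l^{-2}\big)^{1/2}$$

is then within $O(\xi)$ of $\varphi(n_{i-1},n_i)>0$.

For small $\xi$ it follows, up to index $k+1$, that $V$ at least doubles in each completed period and that $V_{k_j+i}\ge\mu_iV_{k_j}/2$. Hence $\sum_{l=k_0}^{k+1}1/V_l=O(1/V_{k_0})$, which is at most $\xi$ for large $k_0$. Induction on $k$ proves (4.1).

Since $g_k\perp u_{k-1}$, (3.2) gives $u_k-u_{k-1}=-g_k/(\|g_k\|^2V_k)+O(V_k^{-2})$. Summing over a period yields

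$$u_{k_{j+1}}-u_{k_j}=(\zeta+o(1))/V_{k_j}.$$

Define the slope of a vector $y$ by $\psi(y)=\zeta^Ty/(\|\zeta\|\,e_1^Ty)$. As $\nabla\psi(e_1)=\zeta/\|\zeta\|$, for large $k_0$ we have

$$\psi(u_{k_{j+1}})-\psi(u_{k_j})\ge\frac{\|\zeta\|}{2V_{k_j}}.\tag{4.2}$$

*(b) The points.* Let $\eta=65R/\|\zeta\|$, and let $\Lambda$ be large, chosen after $k_0$. Prescribe the step lengths

$$\|s_k\|=\Lambda^{k+1}\ \ (k<k_0),\qquad\|s_{k_j}\|=\eta V_{k_j},\qquad\|s_{k_j+i}\|=t_{i+1}-t_i\ \ (1\le i<M).$$

Call the steps of the last kind *short* and the others *long*. By (4.1), $x_{k_j+i}=x_{k_j+1}+t_ie_1+o(1)$. For $1\le i\le M$ these points lie in the interior of $B_j=x_{k_j+1}+B$, because $\nabla F(t_ie_1)\ne0$.

No line meets three of the sets $B_j$. To see this, choose arbitrary points $p_j\in B_j$. Then $\|p_j-p_{j-1}-s_{k_j}\|\le2R$. For large $k_0$ we have $\|s_{k_j}\|\ge8R$, $e_1^Tu_{k_j}\ge1/2$ and $|\psi(u_{k_j})|\le1$. So $p_j-p_{j-1}$ has positive first coordinate, and

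$$|\psi(p_j-p_{j-1})-\psi(u_{k_j})|\le\frac{16R}{\eta V_{k_j}}<\frac{\|\zeta\|}{4V_{k_j}}.$$

Since $V_{k_j}$ increases, (4.2) shows that the slopes $\psi(p_j-p_{j-1})$ increase strictly. Thus no three of the $p_j$ are collinear.

Likewise, no line meets three of the *initial balls*, by which we mean the balls of radius $1/3$ about $x_0,\dots,x_{k_0}$. Indeed, let $p_i,p_j,p_l$ lie in three of them, with $i<j<l$. As $\Lambda\to\infty$, the directions of $p_j-p_i$ and $p_l-p_j$ tend uniformly to $u_{j-1}$ and $u_{l-1}$. These are not parallel, by Lemma 4.1.

*(c) The function.* Fix $J$ and put $N=k_J$. Let $h_k=\|s_k\|/V_k=-g_k^Ts_k$, and let $\nu_k$ be the sum of $h_l$ over the short steps with $k\le l<N$. Then $\nu_k=o(1)$.

Project the initial balls and $B_0,\dots,B_{J-1}$ onto the first axis. The projections are disjoint and occur in order. The gap crossed by a long step $k$ has length at least a fixed fraction of $\|s_k\|$, while $h_k\le\|s_k\|$, and all long steps can be made arbitrarily long. Hence there is a bounded nonincreasing $C^2$ function $H$ with $|H''|\le1$ that drops by $h_k$ across each such gap and is constant elsewhere. Put

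$$f^0(x)=H(e_1^Tx)+\sum_{k\le k_0}\chi(x-x_k)\big(\nu_k+g_k^T(x-x_k)\big)+\sum_{j<J}F(x-x_{k_j+1}).$$

Fix $\varrho>0$ such that the balls of radius $\varrho$ about the points $t_ie_1$ are disjoint and $\|\nabla F\|\ge1/2$ on them. For $k_0<k\le N$, add to $f^0$ a correction $\chi((x-x_k)/\varrho)\ell_k(x)$, with $\ell_k$ affine. Choose $\ell_k$ so that the resulting function $f$ satisfies

$$f(x_k)=H(e_1^Tx_k)+\nu_k,\qquad\nabla f(x_k)=g_k.$$

These equalities already hold for $k\le k_0$. By (4.1), the corrections have disjoint supports and $C^2$ norm $o(1)$. Now $f_k-f_{k+1}=h_k$ for every $k<N$, so the run is admissible. Also $L\le L_F+C_0$.

*(d) Turning and gap.* A line meets at most two initial balls and at most two sets $B_j$. In an initial ball, a directional derivative of $f^0$ is a polynomial of degree at most six. Outside the balls and the sets $B_j$, it is a fixed multiple of $H'\le0$. So it changes sign at most $2P+20$ times on the line. By the proof of Lemma 3.3(ii), $\nabla f^0$ turns by at most $\pi(2P+20)$ along the line.

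Turning is additive when a line is cut at points where the gradient is nonzero. The corrections affect at most $2M$ chords of the translated balls of radius $\varrho$. On each chord the turning equals $\int\|(g/\|g\|)'\|$, which changes by $o(1)$. Hence $\mathcal K(0)\le2\pi P+C_0$.

Finally, $h_{k_j}=\eta$, so $\Delta\le J\eta+C'$ with $C'$ independent of $J$. Since $J\le N/M$, the bound on $\Delta$ holds for all large $J$. □

**Theorem 4.4.** *Let $\lambda_2<1<b$. There is $c_1=c_1(\lambda_1,\lambda_2)>0$ with the following property. For every sufficiently large $K$ and for arbitrarily large $N$, the hybrid method has an admissible run of $N$ steps on a $C^2$ function on $\mathbb R^3$ with $\mathcal K(0)\le K$ and*

$$N\ge c_1K^{-2}e^{\omega K/2}L\Delta.$$

*Proof.* Implied constants depend only on $\lambda_1$ and $\lambda_2$. Since $\tau(0)<1<\tau(\pi)$, there is $\theta\in(0,\pi]$ with $p:=\tau(\theta)=e^{\omega\theta}>1$.

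Let $q$ be a large integer and put $a=\tau(1/q)$, so that $q^{-2}\lesssim a\le(1+\lambda_2)/2$. Let $q_1$ be the largest integer with $\tau(\theta/2)a^{q_1}p^q\ge3$. Then

$$q_1=O(q),\qquad a^{-q_1}\gtrsim q^{-2}p^q.$$

Because $\theta\le\pi$, we can choose $q_2\in\{q,q+1\}$ so that $T=q_1/q+q_2\theta$ is at distance at least $\theta/2$ from $2\pi\mathbb Z$. Note that $T=q\theta+O(1)$.

For $(t,y)\in\mathbb R\times\mathbb R^2$ put

$$F(t,y)=\big(1-\operatorname{dist}(t,[0,T])^3\big)_+^3\ \chi(y)\,(y_1\cos t+y_2\sin t).$$

Then $L_F=O(1)$, and we may take $R=T+3$. For $t\in[0,T]$ we have $F(te_1)=0$ and $\nabla F(te_1)=(0,\cos t,\sin t)$.

We first count sign changes. The part of a line in the support of $F$ splits into at most three intervals. On each, a directional derivative has the form $X\cos t+Y\sin t$, where $t$ is affine and $X,Y$ are polynomials of bounded degree in the line parameter. Unless $X=Y=0$, write it as $\sqrt{X^2+Y^2}\cos(t-\xi)$ with $\xi=\arg(X+\mathrm iY)$.

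Cut the interval at the zeros of those among

$$X,\qquad Y,\qquad t'(X^2+Y^2)-(XY'-YX')$$

that do not vanish identically. On each of the $O(1)$ pieces, $\xi$ stays in one quadrant and $t-\xi$ is monotone. A piece on which $t$ varies by $D$ therefore has at most $D/\pi+2$ sign changes. So we may take $P=T/\pi+O(1)$.

Let $M=q_1+q_2+1$. Choose $0=t_1<\dots<t_M=T$ with the first $q_1$ gaps equal to $1/q$ and the remaining gaps equal to $\theta$. Then $\mu_M=\tau(T)a^{q_1}p^{q_2}\ge3$. Identifying $e_1^\perp$ with $\mathbb C$, we find

$$\|\zeta\|=\frac{a^{-q_1}}{\tau(T)}\Big|\sum_{l=0}^{q_1}z_1^l+\sum_{l=1}^{q_2}z_2^l\Big|,\qquad z_1=ae^{-\mathrm i/q},\quad z_2=e^{\mathrm i\theta}/p.$$

As $q\to\infty$, the expression inside the modulus differs by $o(1)$ from

$$\frac{1-z_1z_2}{(1-z_1)(1-z_2)},$$

whose modulus is at least $(1-1/p)/4$. Hence $\|\zeta\|\gtrsim q^{-2}e^{\omega q\theta}$.

Since $M/R\gtrsim1$, Lemma 4.3 gives runs with

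$$\mathcal K(0)\le2q\theta+C_1,\qquad N/(L\Delta)\gtrsim q^{-2}e^{\omega q\theta},$$

where $C_1$ is independent of $q$. Taking $q=\lfloor(K-C_1)/(2\theta)\rfloor$ completes the proof. □

### 4.3. Comparison with the FR and PRP+ Methods

**Theorem 4.5.** *There is an absolute constant $K_0$ such that $N/(L\Delta)$ is unbounded over admissible runs of $N$ steps on functions with $\mathcal K(0)\le K_0$, for each of the following methods:*

*(i) the hybrid method with $\lambda_2\ge1$, even on convex functions;*

*(ii) the PRP+ method.*

*If $\lambda_2>1$, the run in (i) can be infinite.*

*Proof.* (i) We adapt Powell's two-dimensional analysis of FR [19]. Let $h(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. For $R\ge6$, define on $\mathbb R^2$

$$f(x)=h(\|x\|)+\tfrac13h\big(x^{(1)}+x^{(2)}-R+1\big),\qquad x_0=(R,0).$$

This function is convex, with $L\le2$ and $\Delta\le R$. The family is semialgebraic, so its turning is bounded independently of $R$ by Lemma 3.3. The second term vanishes for $\|x\|\le R/4$.

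Let $x_{k+1}$ be the point of the search line nearest to the origin. Since $g_0=(4/3,1/3)$, we have $V_0^2=9/17>1/2$ and $\|x_1\|=R/\sqrt{17}<R/4$. Moreover, $f_0-f_1\ge3R/4$ and $-g_0^Ts_0=4R/3$, so the first step is admissible.

For $k\ge1$, as long as $\|x_k\|\ge1$, we have $g_k=x_k/\|x_k\|\perp d_{k-1}$ and

$$V_k^2\ge\lambda_2^2V_{k-1}^2+1,\qquad\|x_{k+1}\|^2=\|x_k\|^2(1-V_k^{-2}).$$

If also $\|x_{k+1}\|\ge1$, the step is admissible, because

$$-g_k^Ts_k=\frac{\|x_k\|^2-\|x_{k+1}\|^2}{\|x_k\|}\le2(f_k-f_{k+1}).$$

The recurrences give $V_k^2\ge k+1/2$ and $\|x_k\|^2\ge R^2/(17(2k-1))$. So the run is admissible for $\lfloor R^2/34\rfloor$ steps, while $L\Delta\le2R$.

If $\lambda_2>1$, then $V_k^2\ge1+\lambda_2^{2k}/2$. The partial products of $\prod_{k\ge1}(1-V_k^{-2})$ then have a positive lower bound independent of $R$. For large $R$, we get $\|x_k\|\ge1$ for all $k$.

(ii) Let $G$ be large and put $a=3/G^2$. Apply Lemma 4.3 with $M=5$, $t_i=(i-1)G$ and

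$$n_1=\frac{e_2}{1-a},\quad n_2=n_4=-Ge_2,\quad n_3=n_5=e_2,\qquad F(x)=\sum_{i=1}^5\chi\Big(\frac{x-t_ie_1}G\Big)n_i^Tx.$$

Here $L_F$ and $P$ are bounded by absolute constants, and we may take $R=5G$. The five PRP+ multipliers are

$$a,\qquad1+\frac1{(1-a)G},\qquad1+G,\qquad1+\frac1G,\qquad1+G.$$

Thus $\mu_5\ge3$ and $\|\zeta\|=a^{-1}(1+O(1/G))$. The lemma gives runs with uniformly bounded turning and $N/(L\Delta)\gtrsim G$. □

The last example exploits the factor $\|g_k\|/\|g_{k+1}\|$ in PRP+. This is the factor that the WYL normalization removes.

## 5. Conclusions

Under Assumption 3.1, WWP steps and sufficient descent, the hybrid FR-WYL method with $\lambda_2<1$ has complexity $O(\varepsilon^{-2})$ on functions of bounded gradient turning. Within Yuan's range $2\lambda_1+\lambda_2\le1$, the constant grows at most polynomially with the turning $K$. Beyond that range it equals $e^{\omega K/2}$ up to a power of $K$, and convergence can fail when the turning is infinite. Neither FR nor PRP+ admits a bound of this form.

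Two questions remain open here. One is the exact power of $K$ between Theorems 3.6 and 4.4. The other is whether (1.5) holds for $\lambda_2=1$ and $\lambda_1>0$ under finite turning, since Theorem 4.5 excludes only the rate in that case.

## References

[1] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

[2] Z. Wei, S. Yao, and L. Liu, "The convergence properties of some new conjugate gradient methods," *Applied Mathematics and Computation*, vol. 183, pp. 1341–1350, 2006.

[3] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, pp. 21–42, 1992.

[4] G. Yuan, "A conjugate gradient method for unconstrained optimization problems," *International Journal of Mathematics and Mathematical Sciences*, vol. 2009, Article ID 329623, 2009.

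[5] M. Al-Baali, "Descent property and global convergence of the Fletcher-Reeves method with inexact line search," *IMA Journal of Numerical Analysis*, vol. 5, pp. 121–124, 1985.

[6] H. Huang, Z. Wei, and S. Yao, "The proof of the sufficient descent condition of the Wei-Yao-Liu conjugate gradient method under the strong Wolfe-Powell line search," *Applied Mathematics and Computation*, vol. 189, pp. 1241–1245, 2007.

[7] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan, "Convergence properties of nonlinear conjugate gradient methods," *SIAM Journal on Optimization*, vol. 10, pp. 345–358, 1999.

[8] Y. H. Dai, "Convergence analysis of nonlinear conjugate gradient methods," in *Optimization and Regularization for Computational Inverse Problems and Applications*, Springer, 2010.

[9] R. Chan-Renous-Legoubin and C. W. Royer, "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression," *EURO Journal on Computational Optimization*, vol. 10, 2022.

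[10] A. Neumaier, M. Kimiaei, and B. Azmi, "Globally linearly convergent nonlinear conjugate gradients without Wolfe line search," *Numerical Algorithms*, 2024.

[11] M. Kimiaei and S. Babaie-Kafaki, "Safeguarded learning-assisted nonlinear conjugate gradient methods," arXiv:2611.25707, 2026.

[12] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[13] J. W. Milnor, "On the total curvature of knots," *Annals of Mathematics*, vol. 52, pp. 248–257, 1950.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[15] G. Zoutendijk, "Nonlinear programming, computational methods," in *Integer and Nonlinear Programming*, J. Abadie, Ed., pp. 37–86, North-Holland, 1970.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

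[17] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, pp. 1051–1094, 1996.

[18] Y. H. Dai and Y. Yuan, "A class of globally convergent conjugate gradient methods," *Science in China, Series A*, vol. 46, pp. 251–261, 2003.

[19] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.
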